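# The Levenberg-Marquardt method with gradient-based parameters for analytic systems: convergence without descent and the critical exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Levenberg-Marquardt method with unit steps and parameter $\lambda_k=\|J_k^TF_k\|^\delta$ is usually analyzed under a local error bound. We drop the error bound and assume only that the system is real analytic. For $0<\delta<2/3$, we prove that the iterates converge to a solution from a full neighborhood of every solution, however singular and whether or not it is isolated. When $\delta>1/2$, the residual can increase and the path can have infinite length, so the Łojasiewicz descent argument does not apply. We replace it with an energy inequality for arbitrarily long stretches of the iteration. For every $\delta>2/3$, we construct an analytic system on which the iterates tend to infinity from points arbitrarily close to its only solution. Consequently, among continuous rules that depend only on the gradient norm and converge locally for all analytic systems, the supremum of the convergence order under an error bound is $5/3$. The case $\delta=2/3$ is left open.

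**Keywords:** systems of nonlinear equations; Levenberg-Marquardt method; singular solutions; real analytic maps; nonmonotone convergence

**Mathematics Subject Classification:** 65H10, 65K05, 90C30, 32B20

## 1. Introduction

This paper concerns the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is real analytic and the solution set $X^*$ is nonempty. Let $J$ be the Jacobian, $\Phi=\frac12\|F\|^2$ and $g=\nabla\Phi=J^TF$. Norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. The Levenberg-Marquardt (LM) method with unit steps is
$$(J_k^TJ_k+\lambda_kI)d_k=-g_k,\qquad x_{k+1}=x_k+d_k,\tag{1.2}$$
where $\lambda_k>0$. It stops if $g_k=0$.

Yamashita and Fukushima [21] showed that quadratic convergence does not require a nonsingular Jacobian. For $\lambda_k=\|F_k\|^2$, it is enough to have the local error bound
$$c\operatorname{dist}(x,X^*)\le\|F(x)\|\tag{1.3}$$
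near a solution. Fan and Yuan [10] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$.

Parameters based on the gradient appear in Dennis and Schnabel [7] and Fischer [12]. Behling, Gonçalves and Santos [3] studied them for least-squares problems under a gradient error bound. Near a solution of (1.1), this bound reads
$$c\operatorname{dist}(x,X^*)\le\|g(x)\|.\tag{1.4}$$
Under (1.4), Zheng, Chen and Ma [23] obtained quadratic convergence for the adaptive rule
$$\lambda_k=\min\{\|g_k\|^\delta,\ \|g_k\|^{-\delta}\}\tag{1.5}$$
with $\delta\in[1,2]$.

The conclusions of [23] state that its hypotheses hold for all real analytic functions. They do not, since $F(x)=x^2$ violates both error bounds. The remark does raise a basic question: for which $\delta$ is the method locally convergent for *every* analytic system?

Analytic maps satisfy a Hölderian error bound and the Łojasiewicz gradient inequality, but the exponents can be arbitrarily unfavorable. Superlinear convergence results under Hölderian bounds, such as [15, 20], restrict these exponents. The closest earlier work is by Ahookhosh, Aragón Artacho, Fleming and Vuong [2]. They prove local convergence of (1.2) when $\delta$ is below a constant that depends on the Łojasiewicz exponent of the particular system.

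We answer the question for every positive $\delta\ne2/3$.

- If $\delta<2/3$, then (1.2) with (1.5) converges locally at every solution of every analytic system. The same holds for arbitrary bounded parameters $\lambda_k\ge c\|g_k\|^\delta$, with any $c>0$.
- If $\delta>2/3$, local convergence fails for an analytic system of two equations in two unknowns. If $\delta>4/5$, it can fail on an open set of starting points whose closure contains the solution. This includes Fischer's choice $\delta=1$ and the whole range in [23].
- A continuous rule $\lambda_k=\phi(\|g_k\|)$ that converges locally for all analytic systems cannot have order above $5/3$. Every order between $1$ and $5/3$ is attained under (1.4) by such a rule.

These statements concern unit steps near zeros of $F$. They do not concern line-search variants or stationary points with nonzero residual.

The main difficulty is the range $1/2<\delta<2/3$. For $\delta\le1/2$, the gradient inequality makes $\lambda_k$ much larger than $\|F_k\|$, and every step reduces the residual. For larger $\delta$, the iterates can bounce across narrow valleys, increase the residual and travel an infinite distance (Example 4.1). The finite-length theory of descent methods [1] therefore cannot give the result. We prove instead that a long stretch of the iteration satisfies an energy inequality like that of the gradient flow, with an error that grows more slowly than any positive power of its duration.

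Other methods without descent have been studied using a smooth ravine under fourth-order growth [5], and using stratifications for subgradient methods [6, 14]. We borrow from [4, 6] the idea of examining a limit path stratum by stratum. Our Lipschitz vector fields are variants of those in the stratification theory of Mostowski [17] and Parusiński [18]. Our summation estimate is of Young's type [22], and rescaling an extremal counterexample follows the pattern of [19].

Section 2 proves the energy inequality and local convergence. Section 3 constructs the divergent iterations and derives the bound on the order. Two examples follow in Section 4, and Section 5 concludes.

## 2. Local convergence of the adaptive LM method

Fix $x^*\in X^*$ and let $B=\{x:\|x-x^*\|<b\}$. We call a set or map *definable* if it is globally subanalytic.

**Assumption 2.1.** *(a) The restriction of $F$ to $B$ is definable and has a Lipschitz continuous Jacobian.*

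*(b) There are $C_0\ge1$ and $\mu\in(0,1]$ such that every step from a point $x_k\in B$ satisfies*
$$0<\lambda_k\le C_0,\qquad -g_k^Td_k\le C_0\lambda_k^{2+\mu}.\tag{2.1}$$

Part (a) holds whenever $F$ is analytic near $\overline B$. Corollary 2.1 will verify part (b) for (1.5) with $\delta<2/3$. Assumption 2.1 is in force until that corollary. The letter $C$ denotes constants that do not depend on the iterates and may change from line to line.

By (a), there is $L>0$ with
$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^2,\qquad x,y\in B.\tag{2.2}$$

We regard $t_k=\sum_{i<k}1/\lambda_i$ as the time at which $x_k$ is reached. For $0<\rho\le1$, a *$\rho$-run* is a finite sequence $x_0,\dots,x_K$ in $B$, with $K\ge1$, that satisfies (1.2), (2.1) and $\|F_k\|\le\rho$ for $0\le k\le K$. Its *duration* and *excess* are
$$T=t_K,\qquad E=\Phi_K-\Phi_0+\frac{\|x_K-x_0\|^2}{2T}.$$
For a trajectory of the gradient flow of $\Phi$, the corresponding excess is nonpositive.

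**Lemma 2.1.** *If $x_k\in B$ and $\|F_k\|\le1$, then $\|d_k\|^2\le C_0\|F_k\|$. Every $\rho$-run satisfies $\Phi_{k+1}-\Phi_k\le C\rho^{2+\mu}$ for $k<K$, and*
$$E+\frac12\sum_{k<K}\|J_kd_k\|^2\le C\rho^{3+\mu}T,\tag{2.3}$$
$$\sum_{k<K}\frac{\|J_kd_k\|}{\lambda_k}\le C\left(\rho^{1+\mu/2}T+\sqrt{T|\Phi_K-\Phi_0|/\rho}\right).\tag{2.4}$$

*Proof.* Equation (1.2) gives $-g_k^Td_k=\|J_kd_k\|^2+\lambda_k\|d_k\|^2$ and
$$\|F_k\|^2=\|F_k+J_kd_k\|^2+\|J_kd_k\|^2+2\lambda_k\|d_k\|^2.\tag{2.5}$$
The bound on $\|d_k\|^2$ follows from (2.5) if $\lambda_k\ge\|F_k\|$, and from (2.1) otherwise.

In a $\rho$-run, both $\|F_{k+1}\|$ and $\|F_k+J_kd_k\|$ are at most $\rho$. They differ by at most $L\|d_k\|^2$. Thus (2.5) yields
$$\Phi_{k+1}-\Phi_k+\tfrac12\|J_kd_k\|^2+\tfrac12\lambda_k\|d_k\|^2\le(L\rho-\lambda_k/2)\|d_k\|^2.\tag{2.6}$$
The right side is positive only if $\lambda_k<2L\rho$. In that case, (2.1) gives
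$$\|J_kd_k\|^2+\lambda_k\|d_k\|^2\le C\rho^{2+\mu},\qquad \|d_k\|^2\le C\rho^{1+\mu}.$$
The right side of (2.6) is therefore bounded both by $C\rho^{2+\mu}$ and by $C\rho^{3+\mu}/\lambda_k$. Summing the second bound and using $\|x_K-x_0\|^2\le T\sum\lambda_k\|d_k\|^2$ proves (2.3).

Separate the steps with $\lambda_k<2L\rho$ from the others, and use (2.3) for the latter. This gives
$$\sum_{k<K}\frac{\|J_kd_k\|^2}{\lambda_k}\le C\rho^{2+\mu}T+\frac{|\Phi_K-\Phi_0|+C\rho^{3+\mu}T}{L\rho}.$$
The Cauchy-Schwarz inequality now gives (2.4). ∎

The error in (2.3) is linear in $T$, which is too large for the long times spent in a flat valley. The next four lemmas prepare its improvement.

**Lemma 2.2.** *Let $0<\varepsilon<1$, $A\ge0$, $t_0<\dots<t_K$ and $T=t_K-t_0$. Suppose that $y_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R$ satisfy, for all $k<l$,*
$$u_l-u_k+\frac{\|y_l-y_k\|^2}{2(t_l-t_k)}\le A(t_l-t_k)^\varepsilon,\qquad \|w_l-w_k\|\le M\|y_l-y_k\|.$$
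*Then, with $c_\varepsilon$ depending only on $\varepsilon$,*
$$\left|\sum_{k<K}w_k^T(y_{k+1}-y_k)-w_0^T(y_K-y_0)\right|\le c_\varepsilon MT\left(|u_K-u_0|+AT^\varepsilon\right).$$

*Proof.* For an index interval $I=[k,l]$, put
$$T_I=t_l-t_k,\qquad D_I=u_k-u_l,\qquad H_I=D_I+3AT_I^\varepsilon,$$
$$R_I=\sum_{i=k}^{l-1}(w_i-w_k)^T(y_{i+1}-y_i).$$
Every interval has $D_I\ge-AT_I^\varepsilon$. Hence $H_I\ge0$, and a subinterval $I'\subset I$ has $D_{I'}\le D_I+2AT_I^\varepsilon$. It follows that $\|y_i-y_{i'}\|^2\le2T_IH_I$ for all $i,i'\in I$.

If $k<l$, let $i$ be the last index with $t_i-t_k\le T_I/2$. Remove the step from $i$ to $i+1$. The remaining intervals $I'=[k,i]$ and $I''=[i+1,l]$ have duration at most $T_I/2$, and
$$R_I=R_{I'}+R_{I''}+(w_i-w_k)^T(y_{i+1}-y_i)+(w_{i+1}-w_k)^T(y_l-y_{i+1}).$$
Therefore $|R_I|\le|R_{I'}|+|R_{I''}|+4MT_IH_I$.

Starting from $[0,K]$, repeat this splitting until only single indices remain. Generation $j$ has at most $2^j$ intervals, each of duration at most $2^{-j}T$. The steps removed from that generation increase $u$ by at most $2^{j(1-\varepsilon)}AT^\varepsilon$ in total. Summing over the intervals of generation $j$, we get
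$$\sum_I T_IH_I\le2^{-j}T\left(|u_K-u_0|+(j+3)2^{j(1-\varepsilon)}AT^\varepsilon\right).$$
Summation over $j\ge0$ proves the lemma. ∎

We use the standard properties of definable sets from [8]: closure under first-order formulas, $C^1$ cell decomposition, definable choice, uniform bounds on the number of components of fibers, and Puiseux expansions in one variable. We also need three published theorems.

**(T1) Preparation** [9, 18]. Let $\varphi(\theta,s)$ be a definable real function, where $s\in\mathbb R$. Its domain is a finite union of definable sets on each of which
$$\varphi(\theta,s)=A(\theta)|s-c(\theta)|^qV(\theta,s).$$
Here $A,c,V$ are definable, $q\in\mathbb Q$, $s\ne c(\theta)$ and $1/2\le V\le2$.

**(T2) Definability of types** [16]. Fix a nonprincipal ultrafilter on $\mathbb N$, and let "almost all $j$" mean all $j$ in some member of it. For a definable set $X$ and any sequence $\theta_j$, the set $\{z:(z,\theta_j)\in X\text{ for almost all }j\}$ is definable.

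**(T3) Lipschitz selection** [11]. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction to every set of at most $2^n$ points has an $M$-Lipschitz selection, then there is a $c_nM$-Lipschitz selection on the whole space.

All limits in $j$ below are taken along the ultrafilter in (T2). Every bounded sequence has such a limit.

**Lemma 2.3.** *Let $\varphi(\theta,s)$ be a definable vector-valued map. There is a constant $C$ with the following property. If $\varphi(\theta,\cdot)$ is defined on an interval of length $\ell>0$, then at some point of this interval it is differentiable and*
$$|\partial_s\varphi_i|\le (C/\ell)|\varphi_i|\qquad\text{for every component }i.$$

*Proof.* Cut the interval so that, on each open piece, every component is $C^1$, monotone and given by one formula from (T1). Include all the centers $c(\theta)$ that lie in the interval among the cuts. The number of cuts is bounded independently of $\theta$.

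Let $I$ be the middle third of the longest piece. Its length is at least a fixed fraction of $\ell$, and each $|s-c(\theta)|$ varies on $I$ by a factor of at most $2$. Thus each component either vanishes on $I$ or satisfies
$$\int_I|\partial_s\varphi_i/\varphi_i|\,ds\le(|q|+2)\log2.$$
Sum over the nonzero components and choose a point where the integrand is at most its mean. ∎

**Lemma 2.4.** *There are $M\ge1$, $\gamma\in(0,1/4]$ and $\tau_0\in(0,1)$ such that, for each $\tau\in(0,\tau_0)$, some $M$-Lipschitz map $v:B\to\mathbb R^n$ satisfies*
$$\|v\|\le\tau^\gamma,\qquad |g^Tv-\tau|\le M|\Phi-\tau|,\qquad \|Jv\|\le M\|F\|\quad\text{on }B.\tag{2.7}$$

*Proof.* Call a positive triple $(\kappa,M,\tau)$ *good* if for all $p_1,\dots,p_{2^n}\in B$ there are vectors $v_i$ such that
$$\|v_i\|\le\kappa,\qquad \|v_i-v_l\|\le M\|p_i-p_l\|,$$
and the last two inequalities of (2.7) hold at each $p_i$. For triples that are not good, choose violating points $p_i(\kappa,M,\tau)$ definably. Apply Lemma 2.3, in the variable $\tau$, to the components of
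$$p_i,\qquad p_i-p_l,\qquad \Phi(p_i)-\tau,\qquad F(p_i).$$
The resulting constant $C$ is independent of $\kappa$ and $M$. Fix $M=\max\{1,2C\}$.

We claim that for each $\kappa>0$, the triple is good for all small $\tau$. Otherwise, by definability, it fails to be good for all small $\tau$. Each small interval $[s,2s]$ then contains a point at which the vectors $v_i=\tau\,\partial_\tau p_i$ satisfy all the required inequalities involving $M$. The curves $p_i$ are bounded, so their Puiseux expansions give $\tau\,\partial_\tau p_i\to0$. For small $s$ we therefore also have $\|v_i\|\le\kappa$, a contradiction.

The infimum of the good values of $\kappa$ is thus a definable function of $\tau$ that tends to zero. It is less than $\tau^\gamma$ for some $\gamma\in(0,1/4]$ and all small $\tau$. At each point of $B$, the inequalities (2.7) define a compact convex set of vectors. Apply (T3) and enlarge $M$. ∎

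Taking $\tau=\Phi(x)$ in (2.7) recovers the Łojasiewicz inequality
$$\|g(x)\|\ge\Phi(x)^{1-\gamma}\qquad\text{if }x\in B,\quad 0<\Phi(x)<\tau_0.\tag{2.8}$$

We need similar fields for arbitrary rescalings. For $\theta=(\hat x,r,U)\in B\times(0,\infty)^2$, put
$$B_\theta=\{y:\hat x+ry\in B\},\qquad G_\theta(y)=F(\hat x+ry),\qquad h_\theta(y)=\frac{\Phi(\hat x+ry)-\Phi(\hat x)}U.$$

**Lemma 2.5.** *For any sequence $\theta_j$, there is a finite partition of $\mathbb R^{n+1}$ into embedded $C^1$ manifolds with the following property. Let $z=(\bar y,\bar u)$ lie in a member $S$, and let $\xi=(\alpha,\beta)$ be tangent to $S$ at $z$. Then there is $M$ such that, for $\theta=\theta_j$ and almost all $j$, some $M$-Lipschitz map $w:B_\theta\to\mathbb R^n$ satisfies*
$$\begin{aligned}
\|w(y)-\alpha\|&\le M\|y-\bar y\|,\\
|\nabla h_\theta(y)^Tw(y)-\beta|&\le M|h_\theta(y)-\bar u|,\\
\|G_\theta'(y)w(y)\|&\le M\|G_\theta(y)\|.
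\end{aligned}\tag{2.9}$$

*Proof.* Let $P(z,\xi,M,\theta)$ be the statement that for all $p_1,\dots,p_{2^n}\in B_\theta$ there are vectors $w_i$ satisfying (2.9) at $p_i$, with $\|w_i-w_l\|\le M\|p_i-p_l\|$. Define
$$\mathcal L(z)=\{\xi:\text{for some }M,\ P(z,\xi,M,\theta_j)\text{ holds for almost all }j\}.$$
The graph of $\mathcal L$ is definable by (T2). Each $\mathcal L(z)$ is a linear subspace, because the vectors $w_i$ can be added and scaled. By (T3), it suffices to find a partition with $T_zS\subset\mathcal L(z)$.

First we show that every definable $C^1$ curve $\zeta(s)=(\bar y(s),\bar u(s))$ satisfies $\zeta'(s)\in\mathcal L(\zeta(s))$ for some $s$. Let $Z_{M,\theta}$ be the set of $s$ where $P(\zeta(s),\zeta'(s),M,\theta)$ fails. These sets have at most $Q$ components, with $Q$ independent of $M$ and $\theta$. Choose violating points $p_i(M,\theta,s)$ definably. Let $C$ be the constant of Lemma 2.3 for the components of
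$$p_i-\bar y(s),\qquad p_i-p_l,\qquad h_\theta(p_i)-\bar u(s),\qquad G_\theta(p_i).$$

Suppose that $\zeta'(s)\notin\mathcal L(\zeta(s))$ for all $s$. Take $Q+1$ equally spaced values of $s$, with spacing $\ell$, and set $M=C/\ell$. For almost all $j$, all these values belong to $Z_{M,\theta_j}$. That set then contains an interval of length $\ell$. At the point supplied by Lemma 2.3, the vectors $w_i=\partial_sp_i$ satisfy every required inequality. This contradicts the choice of the $p_i$.

Now let $S$ be a definable $C^1$ cell of positive dimension, parametrized by a definable $C^1$ diffeomorphism $\psi$ from an open set. Applying the preceding claim to coordinate segments shows that each set $\{\partial_i\psi\notin\mathcal L(\psi)\}$ has empty interior. Hence $T_zS\subset\mathcal L(z)$ outside a relatively closed definable subset of smaller dimension. Decompose that subset into cells and repeat. Starting from $S=\mathbb R^{n+1}$, this gives the partition in finitely many steps. ∎

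**Theorem 2.1 (Energy inequality).** *Under Assumption 2.1, for every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that every $\rho$-run satisfies*
$$\Phi_K-\Phi_0+\frac{\|x_K-x_0\|^2}{2T}\le C_\varepsilon\,\rho^{2+\mu/2}(\rho T)^\varepsilon.\tag{2.10}$$

*Proof.* Suppose that there is a sequence of runs, indexed by $j$, for which
$$\frac{E}{\rho^{2+\mu/2}(\rho T)^\varepsilon}\to\infty.$$
Replace each run by a consecutive part that maximizes this ratio, keeping the same $\rho$. We suppress $j$ in the notation.

*Step 1: rescaling.* By (2.3), $E\le C\rho^{2+\mu}(\rho T)$. It follows successively that
$$\rho T\to\infty,\qquad \frac E{\rho^{2+\mu/2}}\to\infty,\qquad \frac{ET}\rho\ge\frac{E^2}{C\rho^{4+\mu}}\to\infty.\tag{2.11}$$
Set
$$U=E+\frac{\|x_K-x_0\|^2}{2T},\qquad r=\sqrt{UT},\qquad \theta_j=(x_0,r,U).$$
Then $0<E\le U$ and $|\Phi_K-\Phi_0|\le U$. Define
$$s_k=t_k/T,\qquad y_k=(x_k-x_0)/r,\qquad u_k=h_\theta(y_k).$$
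By maximality, for $k<l$,
$$u_l-u_k+\frac{\|y_l-y_k\|^2}{2(s_l-s_k)}\le(s_l-s_k)^\varepsilon.\tag{2.12}$$
Also $y_0=0$, $u_0=0$, $|u_K|\le1$ and $u_K+\|y_K\|^2=1$. Consequently,
$$-2\le u_k\le1,\qquad \|y_l-y_k\|^2\le8(s_l-s_k).\tag{2.13}$$
Lemma 2.1 and (2.11) give, uniformly in $k$,
$$\|y_{k+1}-y_k\|^2\le\frac{C_0\rho}{UT}\to0,\qquad u_{k+1}-u_k\le\frac{C\rho^{2+\mu}}U\to0.\tag{2.14}$$

Suppose that a vector $w$ satisfies the last inequality of (2.9) at $y_k$, so that $r\|J_kw\|\le M\rho$. Multiplying (1.2) by $w^T/(r\lambda_k)$ gives
$$\left|w^T(y_{k+1}-y_k)+(s_{k+1}-s_k)\nabla h_\theta(y_k)^Tw\right|\le Me_k,\qquad e_k=\frac{\rho\|J_kd_k\|}{UT\lambda_k}.\tag{2.15}$$
By (2.4) and (2.11),
$$\sum_{k<K}e_k\le C\left(\frac{\rho^{2+\mu/2}}U+\sqrt{\frac\rho{UT}}\right)\to0.\tag{2.16}$$

*Step 2: choosing limit points in one manifold.* Let $p=2\lim_jy_K$ and $\Lambda=\|p\|^2/4+1/2$. Put
$$\psi_k=u_k+p^Ty_k-\Lambda s_k.$$
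Then $\psi_0=0$ and $\lim_j\psi_K=1/2$. For $c\in(0,1/2)$, let $k(c)$ be the first index with $\psi_k\ge c$. It exists for almost all $j$. Let $s(c)$ and $z(c)=(y(c),u(c))$ be the limits of $s_{k(c)}$ and $(y_{k(c)},u_{k(c)})$. By (2.14), the upward jumps of $\psi_k$ tend to zero, so
$$u(c)+p^Ty(c)-\Lambda s(c)=c.\tag{2.17}$$

The function $s(c)$ is nondecreasing. If $c<c'$ and $s(c)=s(c')$, then (2.12) and (2.13) give $u(c')\le u(c)$ and $y(c')=y(c)$, contrary to (2.17). Thus $s$ is strictly increasing. By (2.17), the points $z(c)$ are distinct.

Some manifold $S$ in Lemma 2.5 contains $z(c)$ for uncountably many $c$. Only countably many of these values are discontinuities of $s$ or are isolated from the right among these values. We can therefore choose $c_l\downarrow c$ such that $z(c_l),z(c)\in S$ and
$$0<\sigma_l:=s(c_l)-s(c)\to0.$$
Write $(\Delta y_l,\Delta u_l)=z(c_l)-z(c)$, and let $\ell_l>0$ be its norm. Equations (2.13) and (2.17) show that $\ell_l\to0$ and
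$$\Delta u_l+p^T\Delta y_l\ge\Lambda\sigma_l.\tag{2.18}$$
After passing to a subsequence, $(\Delta y_l,\Delta u_l)/\ell_l$ tends to a unit vector $(\alpha,\beta)$ tangent to $S$ at $z(c)$.

*Step 3: testing the iteration.* Take the fields $w$ and the constant $M$ given by Lemma 2.5 for this tangent vector. Fix $l$ and put $\omega_l=|\Delta u_l|+\sigma_l^\varepsilon$. By (2.12),
$$\lim_j\ \max_{k(c)\le k\le k(c_l)}|u_k-u(c)|\le\omega_l.$$
Sum (2.15), with $w=w(y_k)$, over $k(c)\le k<k(c_l)$. Estimate the sum of the first terms by Lemma 2.2, and the sum of the second terms by the second inequality of (2.9). The first inequality of (2.9) gives $w(y_{k(c)})\to\alpha$. Passing to the limit in $j$ and using (2.16), we obtain
$$|\alpha^T\Delta y_l+\beta\sigma_l|\le(1+c_\varepsilon)M\sigma_l\omega_l.\tag{2.19}$$
Here $M$ is independent of $l$, and $\omega_l\to0$.

If $\alpha=0$, then $|\beta|=1$, which contradicts (2.19). Otherwise $\alpha^T\Delta y_l=\ell_l(\|\alpha\|^2+o(1))$, and (2.19) gives $\ell_l/\sigma_l\to\vartheta:=-\beta/\|\alpha\|^2$. Dividing (2.18) by $\sigma_l$ and passing to the limit yields
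$$\Lambda\le-\|\vartheta\alpha\|^2+p^T(\vartheta\alpha)\le\|p\|^2/4.$$
This contradicts the definition of $\Lambda$. ∎

The energy inequality limits how far the residual can rise. We next show that it must fall.

**Lemma 2.6.** *There are $\kappa\in(0,1/2)$ and $\tau_1>0$ with the following property. If $\|x_0-x^*\|\le b/2$ and $\tau=\Phi_0\in(0,\tau_1)$, then there is $K\le C\tau^{\gamma-1}$ such that $\Phi_K<(1-\kappa)\tau$ and*
$$\Phi_k\le\tau+C\tau^{1+\mu/8}\le2\tau,\qquad \|x_k-x_0\|\le C\tau^{\gamma/2}\qquad(0\le k\le K).\tag{2.20}$$

*Proof.* Take $M,\gamma$ from Lemma 2.4 and set
$$\varepsilon=\mu/4,\qquad \kappa=\frac1{4M(1+c_\varepsilon)},\qquad \rho=2(1+LC_0)\sqrt\tau.$$
Throughout, $\tau$ is sufficiently small, and $o(\cdot)$ refers to $\tau\to0$ uniformly over the iterations considered. Call an index $k$ *active* if $t_k\le\tau^{\gamma-1}$ and $\Phi_k\ge(1-\kappa)\tau$.

Suppose that $0,\dots,k$ are active and satisfy (2.20). By (2.8), $g_k\ne0$. Lemma 2.1 and (2.2) give $x_{k+1}\in B$ and $\|F_{k+1}\|\le(1+LC_0)\|F_k\|\le\rho$. Moreover,
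$$\|g_k\|^2\le(\|J_k\|^2+\lambda_k)(-g_k^Td_k)\le C\lambda_k^2.$$
With (2.8), this gives $1/\lambda_k\le C\tau^{\gamma-1}$. Thus $x_0,\dots,x_{k+1}$ is a $\rho$-run of duration at most $C\tau^{\gamma-1}\le\rho^{-2}$. By Theorem 2.1, its excess is at most $C\rho^{2+\mu/4}\le C\tau^{1+\mu/8}$. This proves (2.20) at $k+1$, with constants independent of $k$.

Since $t_k\ge k/C_0$, there is a first inactive index $K$, and $K\le C\tau^{\gamma-1}$. Suppose that $\Phi_K\ge(1-\kappa)\tau$. Then $T=t_K$ satisfies $\tau T>\tau^\gamma$, and $|\Phi_k-\tau|\le\kappa\tau$ for all $k\le K$.

Let $v$ be the field of Lemma 2.4 for this $\tau$. By (1.2), (2.7) and (2.4),
$$\begin{aligned}
-\sum_{k<K}v(x_k)^Td_k
&\ge(1-M\kappa)\tau T-M\rho\sum_{k<K}\frac{\|J_kd_k\|}{\lambda_k}\\
&\ge\tau T\left(1-M\kappa-C\rho^{\mu/2}-C\sqrt{\rho/(\tau T)}\right).
\end{aligned}$$
The last two terms tend to zero because $\gamma\le1/4$.

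On the other hand, Theorem 2.1 applies to every consecutive part of the run. Lemma 2.2, with $y_k=x_k$ and $u_k=\Phi_k$, therefore gives
$$\left|\sum_{k<K}v(x_k)^Td_k\right|\le C\tau^{3\gamma/2}+c_\varepsilon MT\left(\kappa\tau+C\tau^{1+\mu/8}\right)=\tau T\left(c_\varepsilon M\kappa+o(1)\right).$$
Together these estimates imply $1\le1/4+o(1)$, a contradiction. ∎

**Theorem 2.2.** *Let Assumption 2.1 hold and let $x_0$ be sufficiently close to $x^*$. Then the iterates (1.2) remain in $B$. They either stop at a solution of (1.1) or converge to a solution $\bar x$. In the second case,*
$$\|x_k-\bar x\|\le C\|F_k\|^\gamma,\qquad \|F_k\|^2=O\left(k^{-1/(1-\gamma)}\right).$$

*Proof.* Apply Lemma 2.6 repeatedly, stopping if a solution is reached. The values $\tau^{(i)}$ of $\Phi$ at the starts of successive applications satisfy $\tau^{(i+1)}<(1-\kappa)\tau^{(i)}$. The displacement bounds in (2.20) thus sum to at most $C\Phi_0^{\gamma/2}$.

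For $x_0$ close enough to $x^*$, induction shows that all iterates lie within $b/2$ of $x^*$ and have $\Phi_k<\tau_1$. Every application is therefore valid. The same geometric series shows that the sequence is Cauchy. Since $\Phi_k\to0$, its limit is a solution. Starting the argument at $x_k$ gives the first estimate.

If $k$ belongs to application $i$, then
$$k\le C\sum_{l\le i}(\tau^{(l)})^{\gamma-1}\le C(\tau^{(i)})^{\gamma-1},\qquad \Phi_k\le2\tau^{(i)}.$$
This gives the second estimate. ∎

**Corollary 2.1.** *Let $F$ be real analytic near a zero $x^*$. Suppose that, whenever $x_k$ lies in a fixed neighborhood of $x^*$,*
$$c_1\|F_k\|^a\|g_k\|^\delta\le\lambda_k\le c_2,$$
*where $c_1,c_2>0$, $a,\delta\ge0$ and $0<2a+3\delta<2$. Then the conclusions of Theorem 2.2 hold. In particular, they hold for (1.5) with $0<\delta<2/3$.*

*Proof.* Put $P_k=-g_k^Td_k$. Equations (2.5) and (1.2) give $P_k\le\|F_k\|^2$ and $\lambda_kP_k\le\|g_k\|^2$. Hence $\lambda_k\ge c_1\lambda_k^{\delta/2}P_k^{(a+\delta)/2}$, so
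$$P_k\le C\lambda_k^{(2-\delta)/(a+\delta)}.$$
The exponent exceeds $2$. Since $\lambda_k\le c_2$, Assumption 2.1 holds on a small ball. ∎

## 3. Divergence of the adaptive LM method

We now show that the threshold in Corollary 2.1 is sharp. Newton's method is known to fail near some irregular singular zeros [13]. Our construction places a cycle of the scalar Newton map across a thin cusp and adds an equation that pushes the LM iterates outward along it.

Fix $a,\delta\ge0$, $c>0$ and $q\in\{2,3\}$ such that
$$\Delta:=aq+\delta(2q-1)-(2q-2)>0.$$
Choose an integer $w\ge3/\Delta$ and put $N=qw$. For a polynomial $p$, write $\mathcal N(Y)=Y-p(Y)/p'(Y)$. We use two classical Newton cycles.

- If $q=2$, let $p(Y)=Y^2+3$ and $W=\{0.9\le|Y|\le1.1\}$.
- If $q=3$, let $p(Y)=Y^3-2Y+2$ and $W=[-8h,8h]\cup[1-h,1+h]$. Here $\mathcal N$ exchanges $0$ and $1$, with $\mathcal N'(0)=0$ and $\mathcal N'(1)=6$. Thus $\mathcal N(W)\subset\operatorname{int}W$ for small $h>0$.

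Taking $h$ small, we have $p\ge1/2$ and $p'\ne0$ on $W$ in both cases.

Let $\chi$ be analytic with $\chi(0)=0$. Assume that it is concave and satisfies $0<\chi'\le1$ on $[0,\infty)$. For $x=(z,y)\in\mathbb R^2$, put $s=\chi(z)$ and define $F=(f_1,f_2)^T$ by
$$f_1=s^Np(y/s^w),\qquad f_2=s(f_1-\kappa s^N).\tag{3.1}$$
Both components are polynomials in $(s,y)$. For $\kappa>0$, they vanish together only when $s=y=0$. For $z>0$, write $Y=y/s^w$.

**Lemma 3.1.** *For every $\eta>0$, there are $\kappa,\bar s\in(0,1)$, independent of $\chi$, with the following property. On*
$$\Omega=\{(z,y):z>0,\ s\le\bar s,\ Y\in W\}$$
*we have $0<\|g\|\le1$. Every LM step $(d_z,d_y)$ from $\Omega$ with*
$$0<\lambda\le c\|F\|^a\|g\|^\delta\tag{3.2}$$
*satisfies $d_z>0$ and $|Y_+-\mathcal N(Y)|\le\eta$, where $Y_+$ is the new value of $Y$. On each compact subset of $\Omega$, $d_z$ has a positive lower bound.*

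*Proof.* Assume $\kappa\le1/(4N+4)$. The constants in $O(\cdot)$ below are independent of $\kappa$ and $\chi$. The functions $p,p'$ are evaluated at $Y$.

We have $\|F\|=O(s^N)$ and $\|g\|=O(s^{2N-w})$, so $\|g\|\le1$ for small $\bar s$. The second component of $g$ is $s^{2N-w}p'(p+s^2(p-\kappa))$, which is nonzero.

Replace $(d_z,d_y)$ by the affine coordinates
$$\sigma=\chi'(z)d_z/s,\qquad R=s^{-N}(f_1+\nabla f_1^Td).$$
Put $P=p-(N+1)\kappa\ge1/4$. Differentiating (3.1) gives
$$\frac{d_y}{s^w}=\ell(R,\sigma):=\frac{R-p-Np\sigma}{p'}+wY\sigma,\qquad f_2+\nabla f_2^Td=s^{N+1}(R-\kappa+P\sigma).$$
The LM step minimizes $\|F+Jd\|^2+\lambda\|d\|^2$. After division by $s^{2N+2}$, this expression is
$$s^{-2}R^2+(R-\kappa+P\sigma)^2+\alpha\sigma^2+\beta\ell(R,\sigma)^2,$$
where
$$\alpha=\frac{\lambda s^{-2N}}{\chi'(z)^2},\qquad \beta=\lambda s^{2w-2N-2}=O(s^{w\Delta-2})=O(s).$$

Comparison with $(R,\sigma)=(0,0)$ shows that the minimizer has $R=O(s)$ and $\sigma=O(1)$. Stationarity in $\sigma$ gives
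$$(P^2+\alpha)\sigma=P\kappa-PR-\beta\ell\,\partial_\sigma\ell=P\kappa+O(s).$$
If $\bar s$ is small relative to $\kappa$, then
$$\frac{P\kappa}{2(P^2+\alpha)}\le\sigma\le8\kappa.$$
Since $\alpha$ is bounded on compact subsets of $\Omega$, both statements about $d_z$ follow.

By concavity, $s<s_+\le(1+\sigma)s$. Hence
$$Y_+=(Y+\ell)(s/s_+)^w=\mathcal N(Y)+O(\kappa+s).$$
Choose first $\kappa$ and then $\bar s$ sufficiently small. ∎

**Theorem 3.1.** *Let $a,\delta\ge0$ and $c>0$. Consider parameter rules that satisfy (3.2) wherever $0<\|g\|\le1$.*

*(a) If $2a+3\delta>2$, there is a real analytic map $F:\mathbb R^2\to\mathbb R^2$, whose only zero is the origin, with the following property. For every such rule that is a continuous function of $x$ on $\{g\ne0\}$, there are starting points arbitrarily close to the origin for which $\|x_k\|\to\infty$.*

*(b) If $3a+5\delta>4$, then $F$ can be chosen so that $\|x_k\|\to\infty$ from every point of an open set whose closure contains the origin. No continuity of the rule is needed.*

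*For (1.5), part (a) applies when $\delta>2/3$, and part (b) applies when $\delta>4/5$.*

*Proof.* Use (3.1) with $\chi(z)=\bar s(1-e^{-z})$, where $\kappa$ and $\bar s$ come from Lemma 3.1. Then $s<\bar s$ for all $z>0$. Along an orbit that stays in $\Omega$, the sequence $z_k$ increases. If it were bounded, the orbit would lie in a compact subset of $\Omega$, contradicting the lower bound on $d_z$. It therefore suffices to find orbits that stay in $\Omega$.

For (b), take $q=3$ and choose $\eta$ smaller than the distance from $\mathcal N(W)$ to the complement of $W$. Then $\Omega$ is invariant, and its interior is the required open set.

For (a), take $q=2$ and $\eta=0.05$. Call a path in $\Omega$ *crossing* if $|Y|$ equals $0.9$ at one end and $1.1$ at the other. We have
$$|\mathcal N(\pm0.9)|>1.21,\qquad |\mathcal N(\pm1.1)|<0.82.$$
The iteration map is continuous on $\Omega$, so the image of a crossing path contains a crossing subpath.

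Fix any $z_0>0$ and start with the segment $z=z_0$, $0.9\le Y\le1.1$. Induction produces nested nonempty compact subsegments whose successive images are crossing. A point in their intersection has its whole orbit in $\Omega$. These starting points tend to the origin as $z_0\downarrow0$. ∎

Call a continuous function $\phi:(0,\infty)\to(0,\infty)$ *universal* if, for every zero of every real analytic map, the iteration (1.2) with $\lambda_k=\phi(\|g_k\|)$ reaches or converges to a solution from all sufficiently close starting points. Say that the rule has *order $\nu$* at a solution if
$$\operatorname{dist}(x+d,X^*)\le C\operatorname{dist}(x,X^*)^\nu$$
for all nearby $x$.

**Theorem 3.2.** *For $1<\nu<5/3$, the function $\phi(s)=s^{\nu-1}$ is universal and has order $\nu$ at every analytic zero where (1.4) holds. No universal function has order $\nu>5/3$, even for the scalar equation $F(x)=x=0$.*

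*Proof.* Put $\delta=\nu-1$. For $\nu<5/3$, universality follows from Corollary 2.1. The order follows from the standard error bound argument (compare [3, 23]), which we recall.

Let $D=\operatorname{dist}(x,X^*)$. By (1.4), $\lambda$ is bounded above and below by positive multiples of $D^\delta$. Comparing the LM step with the vector from $x$ to a nearest solution gives
$$\|d\|^2\le L^2D^4/\lambda+D^2=O(D^2).$$
Therefore
$$g(x+d)=J(x)^T(F(x)+J(x)d)+O(D^2)=-\lambda d+O(D^2)=O(D^\nu).$$
Applying (1.4) at $x+d$ proves the first statement.

For $F(x)=x$, the next iterate is $x\phi(|x|)/(1+\phi(|x|))$. Order $\nu>1$ thus forces $\phi(s)\le cs^{\nu-1}$ on $(0,1]$ for some $c$. If $\nu>5/3$, Theorem 3.1(a) shows that $\phi$ is not universal. ∎

## 4. Examples

The first example shows why Theorem 2.2 cannot be obtained from descent or finite length. The second shows that the instability of Section 3 also occurs for polynomials.

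**Example 4.1.** Let $1/2<\delta<2/3$ and $p=1/\delta-1\in(1/2,1)$. Choose an even integer $N$ with $N(1-p)\ge2$, and consider the single equation
$$F(z,y)=z^N+y^2=0.$$
Near the origin, the step given by (1.5) is $-\eta\nabla F$, where
$$\eta=\frac{F}{\|\nabla F\|^2+F^\delta\|\nabla F\|^\delta}.$$
Put $Y=|y|/z^{Np}$. As $z\downarrow0$, uniformly for $Y$ near $1/2$,
$$\eta=(2Y)^{-\delta}+o(1),\qquad Y_+=H(Y)+o(1),\qquad H(Y)=(2Y)^{1-\delta}-Y.$$
We have $H(1/2)=1/2$ and $|H'(1/2)|=2\delta-1<1$. Hence the open set $\{0<z<\bar z,\ |Y-1/2|<h\}$ is invariant when first $h$ and then $\bar z$ are chosen small.

On this set, $z_{k+1}=z_k-N\eta_kz_k^{N-1}$ with $\eta_k$ close to $1$. Therefore
$$z_k\asymp k^{-1/(N-2)},\qquad \|d_k\|\asymp k^{-Np/(N-2)}.$$
Since $Np\le N-2$, every such orbit converges to the origin while $\sum_k\|d_k\|=\infty$.

For fixed $Y$ slightly below $1/2$, we have $H(Y)>Y$, and
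$$F_+-F=\left(H(Y)^2-Y^2+o(1)\right)z^{2Np}>0$$
for small $z$. Thus the residual increases at points arbitrarily close to the solution.

**Example 4.2.** Let $\delta\in[1,2]$, as in [23]. Taking $a=0$, $q=w=3$ and $\chi(z)=z$ in (3.1) gives
$$f_1=y^3-2z^6y+2z^9,\qquad f_2=z(f_1-\kappa z^9).$$
The origin is the only solution. Choose $\kappa$ and $\bar s$ as in the proof of Theorem 3.1(b). Start at any point with $0<z_0<\bar s$ and $y_0/z_0^3\in W$, for instance $(z_0,0)$. By Lemma 3.1, the coordinate $z_k$ increases until it exceeds $\bar s$. The unit-step method with (1.5) therefore leaves a fixed neighborhood of the solution, however small $z_0$ is.

## 5. Conclusions

For the unit-step LM method with $\lambda_k=\|J_k^TF_k\|^\delta$, the critical exponent for local convergence on all real analytic systems is $2/3$. Below it, convergence requires no error bound,isolation of the solution or monotonicity of the residual. Above it, the iterates can diverge from arbitrarily close starting points. A continuous rule based only on the gradient norm therefore cannot combine quadratic convergence under an error bound with local convergence for all analytic systems.

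For the parameters $\|F_k\|^a\|g_k\|^\delta$ with $a,\delta\ge0$, the critical line is $2a+3\delta=2$. Our arguments do not decide the behavior on this line. In particular, we do not know whether a universal rule attains order exactly $5/3$.
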